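# Reduced-Rank Multiple Quantile Regression with Many Covariates: Uniform Normality, and an Exact Efficiency Bound under Proportional Densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lian, Zhao and Ma (2019) linked $K$ linear quantile regressions by requiring the slope matrix to have rank at most $r$, and derived an optimal variance for a fixed number $p$ of covariates. We keep $K$ and the known bound $r$ fixed, and allow sub-Gaussian covariates with $p^2=o(n)$. For any linear contrast, we construct an explicit estimator that is asymptotically normal given a pilot subsample, uniformly over all slope matrices of rank at most $r$. Its asymptotic variance never exceeds the unconstrained one. Suppose further that the conditional densities at the $K$ quantiles are proportional, the covariate vector has norm $O(\sqrt p)$, and the contrast has product form. If $p\to\infty$ and the $r$th singular value satisfies $n\sigma_r^2/\sqrt p\to\infty$, we find the exact local minimax variance among all estimators. Our estimator attains it with optimal weights and a slowly vanishing pilot fraction. The rank constraint reduces the variance by $\gamma^2/(\gamma+\chi)$, where $\gamma$ is the reduction given by the fixed-dimensional formula and $\chi$ is an explicit cost of dimension. In the same setting, we show that the threshold $\sqrt p$ cannot be lowered for estimators that are never worse than the unconstrained one.

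*Key words and phrases:* Diverging dimension; Generalized method of moments; Local minimax bound; Quantile regression; Reduced-rank regression; Weak signal.

## 1. Introduction

Linear quantile regression (Koenker and Bassett, 1978) describes the conditional $\tau$th quantile of a response $Y$ as $a_\tau+X^T\beta_\tau$. When several levels are of interest, a relation between their slopes can improve estimation. Zou and Yuan (2008) took the slopes to be equal, and Jiang, Wang and Bondell (2013) took them to be equal over ranges of levels. Lian, Zhao and Ma (2019), henceforth LZM, assumed only that $B=(\beta_{\tau_1},\ldots,\beta_{\tau_K})$ has low rank, in the spirit of Anderson (1951).

The main result of LZM, their Theorem 4, gives the limiting normal law of a rank-constrained generalized method of moments (GMM) estimator. Their Corollary 2 identifies the smallest variance within their family of estimators. These results fix $p$ and the law of the data, and LZM list a diverging $p$ as an open problem.

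Fixing the law also keeps the nonzero singular values of $B$ away from zero. Consider the location-scale model $Y=X^T\beta_L+(1+X^T\beta_S)\epsilon$, for which $r=2$. Under mild heteroscedasticity, the second singular value is small, and the row space of $B$ is hard to estimate. If that singular value is zero, the variance formula of LZM depends on an arbitrary factorization of $B$.

We allow both $p$ and the singular values to vary with $n$. Write $\kappa=\sqrt n\,\sigma_r(B)$. For a given contrast, let $\mathcal V_U$ be the unconstrained variance and $\mathcal V_R=\mathcal V_U-\gamma$ the variance in Theorem 4 of LZM. The relevant quantity turns out to be

$$\mathcal V_*=\mathcal V_U-\frac{\gamma^2}{\gamma+\chi}=\mathcal V_R+\frac{\gamma\chi}{\gamma+\chi},\tag{1.1}$$

where $\chi=O(p/\kappa^2)$ is defined in Section 2.2. We prove three results, for fixed $K$ and $r$, sub-Gaussian covariates and $p^2=o(n)$.

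1. An explicit estimator is conditionally asymptotically normal, with a consistently estimated variance at most $\mathcal V_U$. This requires no condition on $\kappa$. For a fixed law of rank $r$, we recover the limit in Theorem 4 of LZM.
2. For proportional densities, covariates of norm $O(\sqrt p)$, product contrasts and optimal weights, $\mathcal V_*$ is the exact local minimax variance when $p\to\infty$ and $\kappa^2/\sqrt p\to\infty$. Thus, the optimal variance of LZM is attainable if and only if $\min(\gamma,\chi)\to0$.
3. In the same setting, an estimator that is never worse than the unconstrained one gains nothing at typical matrices with $\kappa^2=O(\sqrt p)$, in the sense of Theorem 3.

The closest earlier work concerns many instrumental variables, where the reduced form is a tall matrix of deficient rank. A variance term like $\chi$ appears in Bekker (1994) and Newey and Windmeijer (2009), and the threshold $\sqrt p$ appears in Chao and Swanson (2005). See also Cai and Zhang (2018) and Montanari and Wu (2022) for rectangular matrices. Hahn (2002), Chioda and Jansson (2009) and Kolesár (2018) studied optimality, and our lower bound borrows the Gaussian prior of Chamberlain and Imbens (2004). In the instrumental variables problem, the target is the row space. A linear form of the matrix itself also involves the incidental parameters, and the optimal variance is (1.1) rather than the additive expression $\mathcal V_R+\chi$.

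Linear forms of low-rank matrices were studied by Chen et al. (2019), Xia and Yuan (2021), Chernozhukov et al. (2023) and Huang and Gu (2026), whose normal limits require a sufficiently strong signal. Zhu (2019) obtained minimax rates without this requirement. For a single quantile without rank constraints, He et al. (2023) proved normality of a smoothed estimator under $p^{8/3}=o(n)$. Our construction uses three known devices: one-step estimation with sample splitting, the moment correction of measurement error models (Fuller, 1987), and averaging of restricted and unrestricted estimators (see Cheng, Liao and Shi, 2019).

Section 2 describes the estimator, Section 3 states its properties and the lower bounds, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. Methods

We observe independent copies $(X_i,Y_i)$, $i=1,\ldots,n$, of $(X,Y)$, where $X\in\mathbb R^p$. Let $Z=(1,X^T)^T$. For fixed levels $0<\tau_1<\cdots<\tau_K<1$, the conditional $\tau_k$th quantile is $Z^T\theta_k$, with $\theta_k=(a_k,\beta_k^T)^T$. Put $\Theta=(\theta_1,\ldots,\theta_K)$ and $\theta=\operatorname{vec}\Theta$. We call the last $p$ rows of such a matrix its slope block, so that $B$ is the slope block of $\Theta$. The target is $\varphi=c^T\theta$, for a unit vector $c$. We write $\|\cdot\|$ for the Euclidean or operator norm.

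### 2.1 Multiple linear quantile regression

Let $f_k(x)$ be the conditional density of $Y$ at its $\tau_k$th quantile, and let $f_k^*(x)$ be known working weights. Let $f$ and $f^*$ be the corresponding diagonal matrices, evaluated at $X$. Define $V_{kl}=\min(\tau_k,\tau_l)-\tau_k\tau_l$ and $\psi_k(\theta)=\tau_k-I(Y\le Z^T\theta_k)$. The estimating function of LZM is $g(\theta)=\{f^*V^{-1}\psi(\theta)\}\otimes Z$. Without constraints, it leads to the covariance matrix

$$\Sigma=G^{-1}QG^{-T},\qquad G=E(f^*V^{-1}f\otimes ZZ^T),\qquad Q=E(f^*V^{-1}f^*\otimes ZZ^T).$$

We set $\mathcal V_U=c^T\Sigma c$.

Our *basic step* uses three disjoint subsamples, of sizes $m$, $m$ and $N$.

1. On the first, compute the ordinary regression quantiles $\bar\theta$.
2. On the second, compute the sample versions $\hat Q$ and $\hat G$, replacing $f_k$ with $(2h)^{-1}I(|Y-Z^T\bar\theta_k|\le h)$, where $h=(p/m)^{1/2}$. Set $\hat\Sigma=\hat G^{-1}\hat Q\hat G^{-T}$.
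3. On the third, compute $\tilde\theta=\bar\theta+\hat G^{-1}N^{-1}\sum_i g_i(\bar\theta)$.

### 2.2 The gain from the rank constraint and its cost

Let $q=K-r$, and let $O=(O_1,O_2)$ be an orthogonal $K\times K$ matrix, where $O_1$ has $r$ columns. Let $\xi\sim N(0,\Sigma)$ have slope block $\mathcal E$, and put $e_j=\operatorname{vec}(\mathcal EO_j)$. Define

$$\Omega=\operatorname{var}(e_2)^{-1},\qquad w=\Omega\operatorname{cov}(e_2,c^T\xi),\qquad \Gamma=\operatorname{cov}(e_1,e_2)\Omega .$$

For a $p\times K$ matrix $A$, define

$$A_{[1]}=I_q\otimes AO_1,\qquad A_{[2]}=\operatorname{vec}(AO_2),\qquad A_{[3]}=I_q\otimes\{AO_1-\operatorname{mat}(\Gamma A_{[2]})\},$$

where $\operatorname{mat}$ reshapes a vector into a $p\times r$ matrix. By construction, $\mathcal E_{[3]}$ and $\mathcal E_{[2]}$ are independent. Hence,

$$\Xi:=E(\mathcal E_{[3]}^T\Omega\mathcal E_{[3]})=E(\mathcal E_{[3]}^T\Omega\mathcal E_{[1]})=\operatorname{var}(\mathcal E_{[3]}^T\Omega\mathcal E_{[2]}).$$

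When $B$ has rank $r$, put $b=\sqrt nB$ and

$$H=b_{[3]}^T\Omega b_{[1]},\qquad \lambda=H^{-T}b_{[1]}^Tw,\qquad \gamma=w^T\Omega^{-1}w-\lambda^Tb_{[1]}^Tw,\qquad \chi=\lambda^T\Xi\lambda .\tag{2.1}$$

Write $\Lambda(\gamma,\chi)=\gamma_+^2/(\gamma_++\chi)$, with $0/0=0$.

In (1.1) and Section 3, these quantities are evaluated at a matrix $O=O^0$ with $BO_2^0=0$. They do not depend on which such matrix is chosen. Lemma 2 below shows that

$$\mathcal V_U-\gamma=c^T\Sigma_Rc=:\mathcal V_R,\qquad \Sigma_R=\Delta(\Delta^T\Sigma^{-1}\Delta)^+\Delta^T,$$

where $\Delta$ is the Jacobian of $\theta$ with respect to the intercepts and the two factors of $B$. The matrix $\Sigma_R$ is formula (3.4) of LZM. It is their optimal variance (3.6) when $f^*=f$.

The formulas simplify when $\Sigma=\Sigma_K\otimes\Sigma_Z$ and $c=v\otimes z$. Such *product contrasts* include single coefficients, fitted quantiles, and their differences across levels. Let $S$ be the lower right $p\times p$ block of $\Sigma_Z$. Let $\bar u$ be $S^{-1/2}$ times the last $p$ entries of $\Sigma_Zz$, and put $\bar v=\Sigma_K^{1/2}v$ and $\bar b=S^{-1/2}b\,\Sigma_K^{-1/2}$. Then,

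$$\gamma=\|(I-\bar b^+\bar b)\bar v\|^2\,\|(I-\bar b\bar b^+)\bar u\|^2,\qquad \chi=p\,\|(I-\bar b^+\bar b)\bar v\|^2\,\|\bar b^+\bar u\|^2.\tag{2.2}$$

### 2.3 Computation

Choose $m$ and write $\ell=n/m$. First, run the basic step with $N=m$ on a pilot sample of $3m$ observations, obtaining $\check B$ and $\check\Sigma$. Form

$$\check{\mathcal M}=m\check B^T\check B-E(\mathcal E^T\mathcal E),$$

where the expectation is computed under $\check\Sigma$. Let $O$ contain its eigenvectors, in decreasing order of the eigenvalues. Next, run the basic step on the remaining observations with $N=n-5m$, obtaining $\tilde\theta$, its slope block $\tilde B$, and $\hat\Sigma$.

If the $r$th eigenvalue of $\check{\mathcal M}$ is below $\ell\sqrt p$, report $\hat\varphi=c^T\tilde\theta$ and $\hat{\mathcal V}=c^T\hat\Sigma c$. Otherwise, compute $\Omega,w,\Gamma,\Xi$ from $(O,\hat\Sigma)$, and put $\hat b=\sqrt N\tilde B$. Define $\hat\lambda,\hat\gamma,\hat\chi$ by (2.1), replacing $b$ with $\hat b$ and $H$ with $\hat H=\hat b_{[3]}^T\Omega\hat b_{[1]}-\Xi$. Then, report

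$$\hat\varphi=c^T\tilde\theta-\frac{\hat\alpha\,\hat{\mathcal C}}{\sqrt N},\qquad \hat{\mathcal C}=(w-\Omega\hat b_{[3]}\hat\lambda)^T\hat b_{[2]},\qquad \hat\alpha=\frac{\hat\gamma_+}{\hat\gamma_++\hat\chi},\tag{2.3}$$

together with $\hat{\mathcal V}=c^T\hat\Sigma c-\Lambda(\hat\gamma,\hat\chi)$. If a required inverse does not exist, the output may be set to zero.

To first order, $\hat{\mathcal C}$ has mean zero, variance $\gamma+\chi$, and covariance $\gamma$ with $\sqrt N c^T\tilde\theta$. Subtracting it in full would give the variance $\mathcal V_R+\chi$, which can exceed $\mathcal V_U$. The factor $\hat\alpha$ prevents this. No nonconvex iteration is needed.

## 3. Theoretical Results

### 3.1 Regularity conditions

Fix $M>1$. For given weights, let $\mathcal P_n(M)$ be the set of laws that satisfy the quantile model and the following conditions.

**C1.** The conditional density of $Y$ given $X$ is bounded by $M$ and is $M$-Lipschitz in $y$. Moreover, $f_k(x)\ge1/M$.

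**C2.** The sub-Gaussian norm of $u^TZ$ is at most $M\|u\|$ for all $u$, and $E(ZZ^T)\succeq I/M$.

**C3.** We have $1/M\le f_k^*(x)\le M$, and the smallest singular value of $G$ is at least $1/M$.

**C4.** The rank of $B$ is at most $r$, where $1\le r<\min(p,K)$.

Condition C2 is stronger than the third-moment condition of LZM. We do not need their compact parameter space. For $f^*=I$ and for $f^*=f$, condition C3 follows from C1 and C2, after enlarging $M$. Under C1–C3, the eigenvalues of $\Sigma$ are bounded away from zero and infinity. The tuning condition is

$$\ell\to\infty,\qquad \ell^3p^2/n\to0.\tag{3.1}$$

It can be met whenever $p^2=o(n)$, and it permits a fixed $p$. All results concern arbitrary sequences of laws, weights and contrasts, so they hold uniformly.

### 3.2 Estimation properties without rank constraints

**Proposition 1.** *Assume C1–C3 and (3.1), and let $m\le N\le n$. Let $\mathcal F$ be generated by the first two subsamples of the basic step. Then, $\sqrt N(\tilde\theta-\theta)=\xi+\rho$, where $\rho$ is $\mathcal F$-measurable. Given $\mathcal F$, $\xi=N^{-1/2}\sum_i\xi_i$ has i.i.d. centered summands, whose sub-Gaussian norms are bounded with probability tending to one. Furthermore,*

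$$\|\hat\Sigma-\Sigma\|=o_p(p^{-1/4}),\qquad\|\operatorname{var}(\xi\mid\mathcal F)-\hat\Sigma\|=o_p(p^{-1/2}),\qquad\|\rho\|=o_p(p^{1/4}),$$

*and $u^T\rho=o_p(1)$ for every nonrandom bounded sequence $u$.*

In particular, $\sqrt N c^T(\tilde\theta-\theta)/\mathcal V_U^{1/2}\to N(0,1)$. The norm of $\rho$ need not vanish.

### 3.3 Estimation properties with rank constraints

**Theorem 1.** *Assume C1–C4 and (3.1).*

*(i) There is a function $\mathcal V_n\in[0,\mathcal V_U]$ of the pilot sample such that $\hat{\mathcal V}-\mathcal V_n=o_p(1)$. The bounded Lipschitz distance between $N(0,\mathcal V_n)$ and the conditional law of $\sqrt n(\hat\varphi-\varphi)$, given the pilot sample, tends to zero in probability.*

*(ii) Suppose that $\kappa^2\ge2\ell^2\sqrt p$, and that one of the following holds:*

- *$\kappa^3/(\ell p)\to\infty$;*
- *$c$ is a product contrast, and $\Sigma$ is within $o(p^{-1/4})$ of a Kronecker product $\Sigma_K\otimes\Sigma_Z$ of positive-definite matrices.*

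*Then, $\mathcal V_n-\mathcal V_*=o_p(1)$.*

**Corollary 1.** *Assume C1–C4 and (3.1). If $\kappa^2\ge2\ell^2\sqrt p$ and $\kappa^2/p\to\infty$, then $\mathcal V_n-\mathcal V_R=o_p(1)$. For a fixed law with $\operatorname{rank}B=r$, applying (2.3) to each coordinate gives an estimator that satisfies $\sqrt n(\hat\theta-\theta)\to N(0,\Sigma_R)$.*

**Remark 1.** For fixed $t,\varepsilon>0$, the interval $\hat\varphi\pm t\{\max(\hat{\mathcal V},\varepsilon)/n\}^{1/2}$ has coverage at least $2\Phi(t)-1-o(1)$, uniformly over $\mathcal P_n(M)$. Here, $\Phi$ is the standard normal distribution function. This includes matrices of rank below $r$. The floor $\varepsilon$ is needed because $\mathcal V_R$ vanishes for some contrasts.

**Remark 2.** Whenever $\kappa^2/\sqrt p\to\infty$, the condition $\kappa^2\ge2\ell^2\sqrt p$ holds if $\ell$ grows slowly enough. In a location-scale model, $\Sigma$ is a Kronecker product for both $f^*=I$ and $f^*=f$.

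### 3.4 Optimality

The lower bounds use one further condition.

**C5.** The ratios $f_k(x)/f_1(x)$ and $f_k^*(x)/f_1(x)$ do not depend on $x$. In addition, $\|Z\|\le M\sqrt p$, and $c=v\otimes z$.

The densities of a location-scale model are proportional in this sense. Under C5, $\Sigma=\{E(fV^{-1}f\otimes ZZ^T)\}^{-1}$ is a Kronecker product, and $\mathcal V_R$ is the optimal variance of LZM.

Given a law $P_n$, let $\mathcal N_n(\varepsilon)$ consist of those $P\in\mathcal P_n(2M)$ that have the same covariate distribution as $P_n$ and satisfy

$$\|\theta(P)-\theta(P_n)\|+\|\Sigma(P)-\Sigma(P_n)\|\le p^{-1/2},\qquad \kappa(P)\ge c_0\kappa(P_n),$$
$$|\mathcal V_R(P)-\mathcal V_R(P_n)|+|\mathcal V_*(P)-\mathcal V_*(P_n)|\le\varepsilon .$$

Here, $c_0>0$ is a sufficiently small constant that depends only on $M$ and the levels. Both variances are nearly constant on this neighborhood. Define the truncated risk $R_A(\check\varphi,P)=E_P\min[n\{\check\varphi-\varphi(P)\}^2,A]$.

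**Theorem 2.** *Let $P_n\in\mathcal P_n(M)$ satisfy C5. Suppose that $p\to\infty$, $p^2=o(n)$ and $\kappa^2/\sqrt p\to\infty$. Then, for every $\varepsilon>0$,*

$$\lim_{A\to\infty}\liminf_{n\to\infty}\Big\{\inf_{\check\varphi}\sup_{P\in\mathcal N_n(\varepsilon)}R_A(\check\varphi,P)-\mathcal V_*(P_n)\Big\}\ge0,$$

*where the infimum is over all estimators.*

**Corollary 2.** *In the setting of Theorem 2, if $\ell\to\infty$ slowly enough, then $\sup_{P\in\mathcal N_n(\varepsilon)}R_A(\hat\varphi,P)\le\mathcal V_*(P_n)+\varepsilon+o(1)$ for all $A$ and $\varepsilon$. Thus, $\mathcal V_*$ is the local minimax variance. It equals $\mathcal V_R+o(1)$ if and only if $\min(\gamma,\chi)\to0$.*

**Remark 3.** Take $r=1$ in (2.2), and let $\bar b$ have singular value $d$. Suppose that $\mathcal V_U=\|\bar u\|=\|\bar v\|=1$, that $\bar b\bar v=0$, and that $\bar u$ makes an angle $\pi/4$ with the column space of $\bar b$. Then, $\mathcal V_R=1/2$ for all $d$, whereas $\mathcal V_*=1-d^2/\{2(d^2+p)\}$. At $d^2=p$, only half of the reduction given by the fixed-dimensional formula is available to any estimator.

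Finally, we consider signals below the threshold.

**Theorem 3.** *Let $P_n\in\mathcal P_n(M)$ satisfy C5 and have a slope matrix $B_n$ of rank at most $r-1$. Assume (3.1). Let $\check\varphi$ be any estimator such that, for every $A$,*

$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_n(2M)}\{R_A(\check\varphi,P)-\mathcal V_U(P)\}\le0 .$$

*Let $o_n\in\mathbb R^K$ be unit vectors, and let $d_n^2=O(\sqrt p)$. For large $n$, there are laws $P_{n,u}\in\mathcal P_n(2M)$, indexed by unit vectors $u\in\mathbb R^p$, with slope matrices $B_n+n^{-1/2}d_nuo_n^T$ and the following property. If $u$ is uniformly distributed and the data are drawn from $P_{n,u}$, then $\sqrt n(\check\varphi-c^T\tilde\theta)\to0$ in probability.*

## 4. Discussion

The variance in Theorem 4 of LZM remains attainable for $p^2=o(n)$ when $n\sigma_r^2\gg p$. For weaker signals, and under C5, it must be replaced by (1.1), down to the threshold $n\sigma_r^2\asymp\sqrt p$.

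Our upper bounds concern the estimator (2.3), not the minimizer of the nonsmooth GMM criterion. The results are asymptotic, and we have not studied the finite-sample cost of sample splitting. We do not claim that $p^2=o(n)$ is necessary. Theorem 1 covers general densities and contrasts, but we have proved optimality only under C5. The exact bound outside C5, and the case of a diverging $K$, remain open.

## Supplementary Material

Throughout, $C$ denotes a constant that does not depend on $n$. We pass to subsequences freely.

### S1. Proof of Proposition 1

Put $\delta=\bar\theta-\theta$, with blocks $\delta_k$. By C1 and C2, the population check loss on the sphere of radius $t$ around $\theta_k$ exceeds its minimum by at least $t^2/C-Ct^3$. By symmetrization and contraction, the expected supremum of its centered empirical increment over that sphere is at most $Cth$. Taking $t$ to be a large multiple of $h$, convexity gives $\|\delta\|=O_p(h)$.

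Condition on $\delta$. Given $X$, the estimate of $f_k$ has bias $O(h+|Z^T\delta_k|)$. Thus, $\|E(\hat G\mid\delta)-G\|=O_p(h)$. Every bilinear form of a summand of $\hat G$ in unit vectors has $j$th absolute moment at most $C^jj!\,h^{1-j}$. Bernstein's inequality and a $1/4$-net of the unit sphere therefore give

$$\|\hat G-G\|=O_p\big(\{p/(mh)\}^{1/2}+p/(mh)+h\big)=O_p(h^{1/2}).$$

The same argument gives $\|\hat Q-Q\|=O_p(h)$. For a nonrandom bounded $u$, the case $j=2$ gives $u^T(\hat G-G)\delta=O_p\{h^2+(h/m)^{1/2}\}$.

Next, C1 and C2 imply that

$$E\{g(\bar\theta)\mid\delta\}=-G\delta+O(\|\delta\|^2),\qquad \operatorname{var}\{g(\bar\theta)\mid\delta\}=Q+O(\|\delta\|+\|\delta\|^2),$$

in norm. The decomposition holds with

$$\xi_i=\hat G^{-1}[g_i(\bar\theta)-E\{g(\bar\theta)\mid\delta\}],\qquad \rho=\sqrt N\hat G^{-1}\{(\hat G-G)\delta+O(\|\delta\|^2)\}.$$

The three norms in the proposition are $O_p(h^{1/2})$, $O_p(h)$ and $O_p(\sqrt n\,h^{3/2})$, respectively. Replacing $\hat G^{-1}$ with $G^{-1}$ in $\rho$ costs $O_p(\sqrt n\,h^2)$. Hence, $u^T\rho=O_p\{\sqrt n\,h^2+(\ell h)^{1/2}\}$. Because $h^2=\ell p/n$, all four claims follow from (3.1). ∎

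### S2. Linear and quadratic forms

**Lemma 1.** *Let $\xi=N^{-1/2}\sum_{i\le N}\xi_i$, where the $\xi_i$ are i.i.d. centered vectors of dimension $O(p)$, with bounded sub-Gaussian norm and covariance $\Sigma'$. Assume $p=o(N)$. For symmetric $A$, put*

$$T=u^T\xi+\xi^TA\xi-\operatorname{tr}(A\Sigma'),\qquad s^2=u^T\Sigma'u+2\operatorname{tr}\{(A\Sigma')^2\}.$$

*Then, $(ET^2)^{1/2}=s+O(p\|A\|/\sqrt N)$. If $\|u\|=O(1)$, $\|A\|=O(p^{-1/2})$ and $\|A\|\to0$, then the bounded Lipschitz distance between the law of $T$ and $N(0,s^2)$ tends to zero.*

*Proof.* The diagonal part $N^{-1}\sum_i\{\xi_i^TA\xi_i-\operatorname{tr}(A\Sigma')\}$ has variance $O(p^2\|A\|^2/N)$. The rest of $T$ is the sum of the martingale differences

$$N^{-1/2}\xi_i^T(u+2AS_{i-1}),\qquad S_i=N^{-1/2}\sum_{j\le i}\xi_j.$$

Its variance is $s^2-2N^{-1}\operatorname{tr}\{(A\Sigma')^2\}$, which proves the first claim.

Under the further conditions, $E\|AS_i\|^4=O(1)$, so the fourth moments of the differences sum to $O(1/N)$. The conditional variances sum to the average of $(u+2AS_{i-1})^T\Sigma'(u+2AS_{i-1})$. By the first claim, each term has variance $O(\|A\|^2+p\|A\|^4)=o(1)$. The martingale central limit theorem completes the proof. ∎

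Proposition 1 and Lemma 1 have two consequences. First, suppose that $u(\cdot)$ is nonrandom, bounded and Lipschitz near $\Sigma$. Because $\|\hat\Sigma-\Sigma\|\,\|\rho\|=o_p(1)$,

$$u(\hat\Sigma)^T(\xi+\rho)=u(\hat\Sigma)^T\xi+o_p(1)=O_p(1).\tag{S.1}$$

Second, let $A$ be bounded and $\mathcal F$-measurable. Conditioning on $\mathcal F$ gives $\xi^TA\rho=O_p(\|\rho\|)$. Therefore,

$$(\xi+\rho)^TA(\xi+\rho)-\operatorname{tr}(A\hat\Sigma)=\xi^TA\xi-\operatorname{tr}(A\hat\Sigma)+o_p(\sqrt p)=O_p(\sqrt p).\tag{S.2}$$

### S3. Properties of the gain and the cost

The function $\Lambda$ is 1-Lipschitz in each argument and is at most $\gamma^2/\chi$. Consequently, for bounded $\gamma$,

$$\gamma'-\gamma=o(1)\ \text{ and }\ \sqrt{\chi'}-\sqrt\chi=o(1+\sqrt\chi)\quad\Longrightarrow\quad\Lambda(\gamma',\chi')-\Lambda(\gamma,\chi)=o(1).\tag{S.3}$$

**Lemma 2.** *Let $\operatorname{rank}B=r$, and let $O$ satisfy $\eta:=\|BO_2\|/\sigma_r(B)\to0$. Put $L=(b_{[1]}^Tb_{[1]})^{1/2}$.*

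*(a) We have $\|L^{-1}\|=O(1/\kappa)$ and $\|(b_{[3]}-b_{[1]})L^{-1}\|=O(\eta)$. The matrix $L^{-1}HL^{-1}$, its inverse, and $L\lambda$ are bounded, and $\chi\asymp p\|\lambda\|^2$.*

*(b) A change of size $\delta=o(1)$ in $\Sigma$ changes $\gamma$ by $O(\delta)$ and $\sqrt\chi$ by $O(\delta\sqrt p/\kappa)$.*

*(c) Replacing $O$ with $O^0$ changes $\gamma$ by $O(\eta)$ and $\sqrt\chi$ by $O(\eta\sqrt p/\kappa)$.*

*(d) If $\Sigma=\Sigma_K\otimes\Sigma_Z$ and $c=v\otimes z$, this replacement changes $\Lambda(\gamma,\chi)$ by $o(1)$, and (2.2) holds at $O^0$.*

*(e) At $O^0$, we have $\mathcal V_U-\gamma=c^T\Sigma_Rc$.*

*Proof.* Because $\|O_1^{0T}O_2\|\le\eta$, we can choose $O^0$ with $\|O-O^0\|=O(\eta)$. Then, $bO_1=bO_1^0R$ with $R=I+O(\eta)$, and $bO_2=bO_1T$ with $\|T\|=O(\eta)$.

(a) and (b). The matrix $b_{[1]}L^{-1}$ has orthonormal columns, and $\|b_{[3]}-b_{[1]}\|=O(\eta\kappa)$. The matrix $\Omega$ and the Schur complement $\operatorname{var}(e_1-\Gamma e_2)$ have eigenvalues bounded away from zero and infinity. The same is therefore true of $\Xi/p$. This proves (a). The quantities $\Omega$, $w$, $\Xi/p$ and $L\lambda=(L^{-1}H^TL^{-1})^{-1}L^{-1}b_{[1]}^Tw$ are bounded and Lipschitz in $\Sigma$, which proves (b).

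(c) The column space of $b_{[1]}$ is the same for $O$ and $O^0$. Let $U$ be an orthonormal basis of it, and put $y=b_{[1]}\lambda$. The equation for $\lambda$ reads $U^T(\Omega b_{[3]}\lambda-w)=0$. By (a),

$$y=U(U^T\Omega U)^{-1}U^Tw+O(\eta).$$

Since $\Omega$, $w$ and $\Xi/p$ are Lipschitz in $O$, both $y$ and $\gamma=w^T\Omega^{-1}w-w^Ty$ change by $O(\eta)$. Writing $y=b^0_{[1]}(I\otimes R)\lambda$ shows that $\lambda$ changes by $O(\eta/\kappa)$.

(d) Put $\Sigma_{ij}=O_i^T\Sigma_KO_j$, and define

$$\omega_K=\Sigma_{22}^{-1}O_2^T\Sigma_Kv,\quad \varpi=\omega_K^T\Sigma_{22}\omega_K,\quad D=S^{-1/2}bO_1,\quad J=I-T\Sigma_{22}^{-1}\Sigma_{21},\quad \Sigma_{1|2}=(O_1^T\Sigma_K^{-1}O_1)^{-1}.$$

Substitution gives $w=\omega_K\otimes S^{-1/2}\bar u$, $H=\Sigma_{22}^{-1}\otimes J^TD^TD$ and $\Xi=p\,\Sigma_{22}^{-1}\otimes\Sigma_{1|2}$. With $x=J^{-1}D^+\bar u$, we obtain

$$\gamma=\varpi(\|\bar u\|^2-\bar u^TDx),\qquad \chi=\varpi\,p\,x^T\Sigma_{1|2}x.$$

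At $O^0$, these are the formulas (2.2). In general, $x=J^{-1}R^{-1}x^0$, and $Dx=D^0x^0+DT\Sigma_{22}^{-1}\Sigma_{21}x=D^0x^0+O(\eta)$. Thus, $\varpi$ and $\|\bar u\|^2-\bar u^TDx$ change by $o(1)$, while $p\,x^T\Sigma_{1|2}x$ changes by a factor $1+o(1)$. Because $\Lambda$ is homogeneous of degree one, (S.3) applies.

(e) The column space of $\Delta$ consists of the vectors whose slope block $A$ has $A_{[2]}$ in the column space of $b_{[1]}$. By the Gauss–Markov theorem, $c^T\Sigma_Rc$ is the minimum of $\operatorname{var}(c^T\xi-\omega^Te_2)$ subject to $b_{[1]}^T\omega=0$. The minimizer is $\omega=w-\Omega b_{[1]}\lambda$, and the minimum is $\mathcal V_U-\gamma$. ∎

### S4. Proofs of Theorem 1 and Corollary 1

*Step 1: the pilot sample.* Let $U$ be a nonrandom $p\times r$ matrix with orthonormal columns and $UU^TB=B$. Put $A=\sqrt m\,UU^T\check B$. By (S.1) and (S.2),

$$\|A-\sqrt mB\|=O_p(1),\qquad \check{\mathcal M}=A^TA+R,\qquad\|R\|=O_p(\sqrt p).$$

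Since $\operatorname{rank}A\le r$, Weyl's inequality gives $\|\check{\mathcal M}O_2\|\le\|R\|$. It also shows that the $r$th eigenvalue of $\check{\mathcal M}$ is $\{\kappa/\sqrt\ell+O_p(1)\}^2+O_p(\sqrt p)$. With probability tending to one, the eigenvalue test therefore fails if $\kappa^2<\ell^2\sqrt p/2$, and passes if $\kappa^2\ge2\ell^2\sqrt p$. When $\kappa^2\ge\ell^2\sqrt p/2$, the inequality $\sigma_r(A)\|AO_2\|\le\|A^TAO_2\|\le2\|R\|$ yields

$$\eta=O_p(\sqrt\ell/\kappa+\ell\sqrt p/\kappa^2)=o_p(1).\tag{S.4}$$

Condition on the pilot sample, which is independent of the remaining data. If the test fails, (i) follows from Proposition 1 and Lemma 1, with $\mathcal V_n=\mathcal V_U$. It remains to consider a nonrandom $O$ with $\eta\to0$ and $\kappa^2/\sqrt p\to\infty$.

In Steps 2–4, we compute (2.1) from $O$, $\hat\Sigma$ and $b=\sqrt NB$. By Lemma 2(b) and $N/n\to1$, the resulting $\gamma$ and $\sqrt\chi$ differ by $o_p(1)$ and $o_p(1+\sqrt\chi)$ from their nonrandom values at $(O,\Sigma)$. Let $\mathcal E$ and $\bar{\mathcal E}$ now denote the slope blocks of $\xi$ and $\xi+\rho$. Thus, $\hat b=b+\bar{\mathcal E}$. The symbols $O_p$ below refer to arrays of fixed size.

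*Step 2: the estimated coefficients.* By (S.1), (S.2) and Lemma 2(a),

$$\hat H-H=L\,O_p(1)+O_p(1)L+O_p(\sqrt p),\qquad \hat b_{[1]}^Tw-b_{[1]}^Tw=O_p(1).$$

Hence, $L^{-1}(\hat H-H)L^{-1}=O_p(1/\kappa+\sqrt p/\kappa^2)=o_p(1)$. Moreover,

$$\hat H^T(\hat\lambda-\lambda)=(\hat b_{[1]}-b_{[1]})^Tw-(\hat H-H)^T\lambda=O_p(1+\sqrt\chi)+L\,O_p(1/\kappa).$$

It follows that $L(\hat\lambda-\lambda)=O_p\{(1+\sqrt\chi)/\kappa\}$. Because $\sqrt\chi=O_p(\sqrt p/\kappa)$,

$$L(\hat\lambda-\lambda)=o_p(1),\qquad\sqrt p\,\|\hat\lambda-\lambda\|=o_p(1+\sqrt\chi).\tag{S.5}$$

Therefore, $\hat\gamma-\gamma=o_p(1)$ and $\sqrt{\hat\chi}-\sqrt\chi=o_p(1+\sqrt\chi)$.

*Step 3: the correction.* Put $t=\operatorname{vec}T$, where $bO_2=bO_1T$, so that $t\to0$. Then, $\hat b_{[2]}=\hat b_{[1]}t+e$, where $e=\bar{\mathcal E}_{[2]}-\bar{\mathcal E}_{[1]}t$. The equation $\hat\lambda^T\hat H=w^T\hat b_{[1]}$ gives the exact identity

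$$\hat{\mathcal C}=w^Te-\hat\lambda^Tb_{[3]}^T\Omega e-\hat\lambda^T(\bar{\mathcal E}_{[3]}^T\Omega e+\Xi t).$$

By (S.1) and (S.2),

$$w^Te=w^T\mathcal E_{[2]}+o_p(1),\qquad L^{-1}b_{[3]}^T\Omega e=L^{-1}b_{[1]}^T\Omega\mathcal E_{[2]}+o_p(1),$$
$$\bar{\mathcal E}_{[3]}^T\Omega e+\Xi t=\mathcal E_{[3]}^T\Omega\mathcal E_{[2]}+o_p(\sqrt p).$$

Together with (S.5), these relations give $\hat{\mathcal C}=\mathcal C+o_p(1+\sqrt\chi)$, where

$$\mathcal C=\omega^T\mathcal E_{[2]}-\lambda^T\mathcal E_{[3]}^T\Omega\mathcal E_{[2]},\qquad\omega=w-\Omega b_{[1]}\lambda .$$

Under $N(0,\hat\Sigma)$, the linear term has covariance $\omega^T\Omega^{-1}w=\gamma$ with $c^T\xi$. Its variance is $\gamma+O_p(\eta)$, by Lemma 2(a). The quadratic term has mean zero and variance $\chi$. In particular, $\gamma\ge-o_p(1)$, and Lemma 1 gives $\mathcal C=O_p(\sqrt{\gamma_+}+\sqrt\chi)+o_p(1)$.

*Step 4: the limit.* Let $\alpha=\gamma_+/(\gamma_++\chi)$. Because $\hat\alpha\sqrt{\hat\chi}\le\sqrt{\hat\gamma_+}$, we have $\hat\alpha(\hat{\mathcal C}-\mathcal C)=o_p(1)$. To show that $(\hat\alpha-\alpha)\mathcal C=o_p(1)$, take a subsequence along which $\gamma$ and $\chi$ have limits.

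- If $\chi\to\infty$, then $\alpha\sqrt\chi$ and $\hat\alpha\sqrt\chi$ both vanish.
- If $\gamma+\chi\to0$, then $\mathcal C=o_p(1)$.
- Otherwise, $\hat\alpha-\alpha=o_p(1)$ and $\mathcal C=O_p(1)$.

We conclude that

$$\sqrt N(\hat\varphi-\varphi)=c^T\xi-\alpha\mathcal C+o_p(1).\tag{S.6}$$

The matrix of the quadratic form in (S.6) has norm $O_p(\alpha\|\lambda\|)=O_p\{\min(p^{-1/2},\kappa^{-1})\}$. By Proposition 1, the conditional mean of that form is $o_p(1)$. Applying Lemma 1 conditionally on $\mathcal F$ gives normality, with variance

$$\mathcal V_U-2\alpha\gamma+\alpha^2(\gamma+\chi)+o_p(1)=\mathcal V_U-\Lambda(\gamma,\chi)+o_p(1).$$

Let $\mathcal V_n$ be the positive part of $\mathcal V_U-\Lambda(\gamma,\chi)$, evaluated at $(O,\Sigma)$. Then, (S.3) gives $\hat{\mathcal V}-\mathcal V_n=o_p(1)$. This proves (i).

For (ii), the test passes with probability tending to one. Under the first alternative, (S.4) gives $\eta\sqrt p/\kappa=o_p(1)$, so Lemma 2(c) and (S.3) apply. Under the second, we use Lemma 2(b), (d) and (S.3).

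Under the conditions of Corollary 1, we have $\kappa\ge\ell$. Thus, the first alternative holds, and $\chi\to0$. Along any subsequence, either $\gamma\to0$ or, along a further subsequence, $\alpha\to1$. In both cases, (S.6) becomes $c^T\xi-\omega^T\mathcal E_{[2]}+o_p(1)$. This expression is linear in $c$, so the joint limit follows from the Cramér–Wold device. ∎

### S5. A least favorable family

Let $P_n$ satisfy C5, and let $\theta_*$ be its parameter. Fix $\epsilon\in(0,1)$, and put $n'=(1+\epsilon)n$. Choose a block upper triangular matrix $A_Z$, with lower right block $S^{-1/2}$, such that $A_Z\Sigma_ZA_Z^T=I$. We use the coordinates

$$\Psi=\sqrt{n'}A_Z\Theta\Sigma_K^{-1/2}.$$

The slope block of $\Psi$ is $\sqrt{1+\epsilon}\,\bar b$. Moreover, $\sqrt{n'}\varphi=\bar z^T\Psi\bar v$, where $\bar z=A_Z\Sigma_Zz=(z_0,\bar u^T)^T$. We identify $(p+1)\times K$ matrices with vectors, and write $\delta_\Psi=\|\Psi-\Psi_*\|$. From now on, constants may depend on $\epsilon$.

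**Lemma 3.** *Assume $p^2=o(n)$. There are laws $P_\Psi$, indexed by all $\Psi$ and having the covariate distribution of $P_{\Psi_*}=P_n$, with the following properties. Let $\zeta$, $\zeta_*$ and $\mathcal L_\Psi$ be the score at $\Psi$, the score at $\Psi_*$, and the likelihood ratio to $P_n$, all for $n$ observations.*

*(a) If $\delta_\Psi=O(\sqrt p)$ and the slope block has rank at most $r$, then, for large $n$, $P_\Psi$ belongs to $\mathcal P_n(2M)$ and has parameter $\Psi$. Furthermore, $\|\Sigma(P_\Psi)-\Sigma\|=O(\sqrt{p/n})$.*

*(b) Under $P_\Psi$, $\zeta$ is a normalized sum as in Lemma 1, and $\|\operatorname{var}\zeta-I\|\le C\delta_\Psi/\sqrt n$.*

*(c) Put $\varrho=\zeta_*-\zeta-(\Psi-\Psi_*)$ and $\bar\varrho(\Psi)=E_\Psi\varrho$. Then, $\bar\varrho(\Psi_*)=0$ and*

$$\|\bar\varrho(\Psi)-\bar\varrho(\Psi')\|\le C\|\Psi-\Psi'\|\frac{\delta_\Psi+\delta_{\Psi'}}{\sqrt n},\qquad\{E_\Psi\langle u,\varrho-\bar\varrho\rangle^4\}^{1/4}\le C\|u\|\frac{\delta_\Psi}{\sqrt n}.$$

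*(d) We have $E_{\Psi_*}(\mathcal L_\Psi\mathcal L_{\Psi'})\le\exp\{\langle\Psi-\Psi_*,\Psi'-\Psi_*\rangle+C(\delta_\Psi+\delta_{\Psi'})^3/\sqrt n\}$.*

*Proof.* We first construct a smooth function $s:[0,1]\to\mathbb R^K$ that vanishes near each $\tau_k$ and satisfies

$$\int_0^1s=0,\qquad\int_0^{\tau_k}s_j=I(j=k),\qquad\int_0^1ss^T=(1+\epsilon)V^{-1}.$$

The step function $V^{-1}\{I(u\le\tau_k)-\tau_k\}_{k\le K}$ satisfies these identities with $\epsilon=0$. Replace the indicator of each of its $K+1$ cells with a smooth bump that is supported inside the cell, has the same integral, and is close to the indicator in $L^2$. The last integral is then below $(1+\epsilon)V^{-1}$. To make up the difference, add a linear combination of $K$ orthonormal smooth functions, supported inside the first cell and orthogonal to the constants and to its bump.

Let $F_*$ be the conditional distribution function under $P_n$. Let $\varsigma$ be a smooth function with small compact support that equals the identity near zero. Put

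$$\delta_k=Z^T(\theta_k-\theta_{*k}),\qquad\vartheta_k=\tau_k-F_*\{Z^T\theta_{*k}+\varsigma(\delta_k)\mid X\}.$$

Define $P_\Psi$ by its density $1+\vartheta^Ts(U)$ with respect to $P_n$, where $U=F_*(Y\mid X)$. The support of $\varsigma$ is chosen so that $|\vartheta^Ts|\le1/2$. Under $P_n$, the variable $U$ is uniform and independent of $X$. By C1, $\vartheta_k$ has a bounded Lipschitz derivative in $\delta_k$, which equals $-f_k$ at zero.

In (a), C5 gives $\sup|\delta_k|=O(p/\sqrt n)\to0$. The new conditional distribution function at $Z^T\theta_k$ therefore equals $F_*(Z^T\theta_k\mid X)+\vartheta_k=\tau_k$. The density at that point is $f_k+O(|\delta_k|)$, and the bounds in C1 change by $o(1)$. This proves (a).

The score of one observation in $\theta$ is $j\otimes Z$, where $j_k=\vartheta_k's_k(U)/\{1+\vartheta^Ts(U)\}$ is bounded and Lipschitz in $(\delta_1,\ldots,\delta_K)$. At $\theta_*$, its variance is $(1+\epsilon)\Sigma^{-1}$. With C2, this proves (b) and the last bound in (c). The mean under $P_\Psi$ of the score at $\theta_*$ is

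$$-(1+\epsilon)E(fV^{-1}\vartheta\otimes Z)=(1+\epsilon)\big[\Sigma^{-1}(\theta-\theta_*)-E\{fV^{-1}(\vartheta+f\delta)\otimes Z\}\big].$$

The derivative of $\vartheta_k+f_k\delta_k$ is $O(|\delta_k|)$, which gives the rest of (c). Finally, if $\tilde\vartheta$ corresponds to $\Psi'$, the expectation in (d) equals $\{1+(1+\epsilon)E(\vartheta^TV^{-1}\tilde\vartheta)\}^n$. Substituting $\vartheta_k=-f_k\delta_k+O(\delta_k^2)$ proves (d). ∎

### S6. Proofs of Theorem 2 and Corollary 2

*Step 1: a direction.* Let $e_0$ be the first coordinate vector of $\mathbb R^{p+1}$. Write $\bar z=z_0e_0+\nu e$, where $e\perp e_0$ is a unit vector and $\nu=\|\bar u\|$. Write

$$\Psi_*=e_0\iota^T+(e\mu^T+D)O_1^T.$$

Here, $O_1$ is an orthonormal basis of the row space of $\bar b$, and the columns $D_j$ of $D$ are orthogonal to $e_0$ and $e$. By rotating $O_1$, we make the $D_j$ mutually orthogonal, with lengths $d_j$. The matrix $\mathcal M=\mu\mu^T+\operatorname{diag}(d_j^2)$ has smallest eigenvalue of order $\kappa^2$. Put $v_\parallel=O_1O_1^T\bar v$, $v_\perp=\bar v-v_\parallel$, and

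$$F=\operatorname{diag}(F_j),\qquad F_j=\frac{d_j^4}{d_j^2+p},\qquad a=(\mu\mu^T+F)^{-1}\mu .$$

Jensen's inequality for $x\mapsto x^2/(x+p)$ shows that the smallest eigenvalue of $\mu\mu^T+F$ is at least a constant times $\kappa^4/(\kappa^2+p)$, which diverges. Since $a^T(\mu\mu^T+F)a=\mu^Ta\le1$, we have

$$\|a\|\to0,\qquad a_j^2F_j\le1.\tag{S.7}$$

By (2.2),

$$\gamma=\nu^2\|v_\perp\|^2(1-\mu^T\mathcal M^{-1}\mu),\qquad\frac{\chi}{1+\epsilon}=\nu^2\|v_\perp\|^2\,p\,\|\mathcal M^{-1}\mu\|^2.\tag{S.8}$$

The Sherman–Morrison formula gives $\Lambda\{\gamma,\chi/(1+\epsilon)\}=\nu^2\|v_\perp\|^2(1-\mu^Ta)$. If some $d_j$ vanishes, this follows by continuity. Hence,

$$\mathcal V_\epsilon:=z_0^2\|\bar v\|^2+\nu^2\|v_\parallel\|^2+\nu^2\|v_\perp\|^2\mu^Ta=\mathcal V_U-\Lambda\{\gamma,\chi/(1+\epsilon)\}\ge\mathcal V_*-\epsilon\mathcal V_U .$$

*Step 2: the prior.* Along a subsequence, each $d_j^2/p$ either diverges or stays bounded. Call $j$ strong or weak accordingly. Let $\Pi$ project onto the orthogonal complement of $e_0$, $e$ and the strong columns $D_j$. For weak $j$, draw independent vectors $W_j\sim N(0,d_j^2\Pi/p)$. Let $D_W$ be $D$ with these vectors in place of its weak columns. For $|t|\le t_0$, where $t_0$ is fixed, define

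$$R_t=\exp[t\nu\{v_\perp(O_1a)^T-O_1a\,v_\perp^T\}],\qquad\mu_t=\mu+t\nu O_1^T\bar v,$$
$$\Psi=e_0(\iota+tz_0\bar v)^T+(e\mu_t^T+D_W)(R_tO_1)^T.$$

The matrix $R_t$ is orthogonal and tends to $I$. The slope block has rank at most $r$. Put $v_t=R_tv_\perp$, and let $o_j$ be the columns of $R_tO_1$. Differentiating in $t$ gives

$$\dot\Psi=\dot\Psi_0+\nu\sum_{\rm weak}a_jW_jv_t^T,\qquad\dot\Psi_0=z_0e_0\bar v^T+\nu e(R_tv_\parallel)^T+\nu\Big(e\,\mu_t^Ta+\sum_{\rm strong}a_jD_j\Big)v_t^T .$$

The target $\phi(t)=\bar z^T\Psi\bar v$ does not depend on $W$, and $\phi'(t)=\mathcal V_\epsilon+o(1)$ uniformly in $t$. By (S.7), $\dot\Psi_0$ is bounded. Thus, $\sup_t\delta_\Psi$ is $O(\sqrt p)$ in every $L^k$ norm, and it is at most $C\sqrt p$ with probability tending to one. Lemma 3(c) shows that the $L^4$ norm of $\|\varrho\|$ is $O(p/\sqrt n)=o(1)$.

*Step 3: the prior stays in the neighborhood.* Put $L=\mathcal M^{1/2}$ and $\mathcal M'=\mu_t\mu_t^T+D_W^TD_W$. Uniformly in $t$,

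$$\mathcal M'-\mathcal M=L\,O(1)+O(1)L+O(1)+L\,O_p(p^{-1/2})L .$$

Thus, $L^{-1}\mathcal M'L^{-1}\to I$ in probability, which gives the condition on $\kappa(P)$. Let $x=\mathcal M^{-1}\mu$ and $x'=\mathcal M'^{-1}\mu_t$. From $\|Lx\|\le1$ and $\mathcal M'(x'-x)=\mu_t-\mu-(\mathcal M'-\mathcal M)x$, we obtain

$$L(x'-x)=O_p(\kappa^{-1}+p^{-1/2}),\qquad \sqrt p\,\|x'-x\|=o_p(1).$$

The row space moves by $o(1)$. By (S.8) and the homogeneity of $\Lambda$, both $\gamma$ and $\Lambda(\gamma,\chi)$ change by $o_p(1)$. Lemmas 2(b) and 3(a) account for the change in $\Sigma$, and $\sqrt{p/n}=o(p^{-1/2})$. Therefore, with probability tending to one, $P_\Psi\in\mathcal N_n(\varepsilon)$ for all $|t|\le t_0$.

*Step 4: the information in the mixture.* After integrating out $W$, the score for $t$ is $E(\langle\dot\Psi,\zeta\rangle\mid\text{data})$. We show that its variance $I(t)$ is at most $\mathcal V_\epsilon+o(1)$, uniformly in $t$.

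The matrix $T=\Psi_*+\zeta_*=\Psi+\zeta+\varrho$ is a function of the data. Moreover, $\Pi\Psi o_j=W_j$ for weak $j$, and $\Pi\Psi v_t=0$. If $d_j>0$, the gradient of the log posterior density in $W_j$ is $-pW_j/d_j^2+\Pi\zeta o_j$, and its posterior mean is zero. With $k_j=d_j^2/(d_j^2+p)$, this gives

$$E(W_j\mid\text{data})=k_jE\{\Pi(T-\varrho)o_j\mid\text{data}\}=k_jE(W_j+\Pi\zeta o_j\mid\text{data}).$$

The identity is trivial when $d_j=0$. Since $\Pi(\zeta+\varrho)v_t=\Pi Tv_t$ is a function of the data,

$$E(W_j^T\zeta v_t\mid\text{data})=E\{k_j(W_j+\Pi\zeta o_j)^T\Pi(\zeta+\varrho)v_t-W_j^T\varrho v_t\mid\text{data}\}.$$

After multiplication by $a_j$, both terms involving $\varrho$ are $O(p/\sqrt n)$ in $L^2$. For the first, use $|a_j|k_j\sqrt p\le1$, which follows from (S.7). For the second, let $\Psi^{(j)}=\Psi-W_jo_j^T$, which is independent of $W_j$, and split

$$\varrho=\{\varrho-\bar\varrho(\Psi)\}+\{\bar\varrho(\Psi)-\bar\varrho(\Psi^{(j)})\}+\bar\varrho(\Psi^{(j)}).$$

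By Lemma 3(c), the three contributions to $a_jW_j^T\varrho v_t$ are of orders

$$|a_j|d_j\sqrt{p/n},\qquad |a_j|d_j^2\sqrt{p/n},\qquad |a_j|d_j\sqrt{p/n}.$$

The last order uses the independence of $W_j$ and $\Psi^{(j)}$. For weak $j$, both $|a_j|d_j$ and $|a_j|d_j^2$ are $O(\sqrt p)$, by (S.7). This proves the claim.

Up to $o(1)$ in $L^2$, the score is therefore the conditional expectation of

$$\mathcal U=\langle\dot\Psi_0,\zeta\rangle+\nu\sum_{\rm weak}a_jk_j(W_j+\zeta o_j)^T\Pi\zeta v_t .$$

Given $W$, this is a linear and quadratic form in $\zeta$, whose matrix has norm $O(p^{-1/2})$. Because $o_j\perp v_t$, Lemma 3(b) shows that its conditional mean is $O(\delta_\Psi\sqrt{p/n})$. Apply Lemma 1, integrate over $W$, and use $\operatorname{rank}\Pi=p-O(1)$ and $k_j^2(d_j^2+p)=F_j$. The result is

$$E\,\mathcal U^2=z_0^2\|\bar v\|^2+\nu^2\|v_\parallel\|^2+\nu^2\|v_\perp\|^2\Big\{(\mu^Ta)^2+\sum_{\rm strong}a_j^2d_j^2+\sum_{\rm weak}a_j^2F_j\Big\}+o(1).$$

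For strong $j$, we have $d_j^2/F_j\to1$. The expression in braces is thus $a^T(\mu\mu^T+F)a+o(1)=\mu^Ta+o(1)$. Jensen's inequality gives $I(t)\le\mathcal V_\epsilon+o(1)$.

*Step 5: conclusion.* Give $t$ the density $t_0^{-1}\cos^2\{\pi t/(2t_0)\}$, whose Fisher information is $\pi^2/t_0^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk for $\phi(t)$ from below by

$$\frac{\{E\phi'(t)\}^2}{EI(t)+\pi^2/t_0^2}\ge\mathcal V_\epsilon-\frac{\pi^2}{t_0^2}-o(1).$$

Its regularity conditions hold because, for each $n$, the likelihood is continuously differentiable with a bounded gradient and is bounded away from zero.

Project any estimator onto the range of $\phi$. This does not increase its loss, and makes the loss at most $Ct_0^2$. By Step 3, laws outside $\mathcal N_n(\varepsilon)$ then contribute $o(1)$. For $A\ge Ct_0^2$, the minimax truncated risk is consequently at least

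$$(1+\epsilon)^{-1}(\mathcal V_*-\epsilon\mathcal V_U-\pi^2/t_0^2)-o(1).$$

Letting $t_0\to\infty$ and then $\epsilon\to0$ proves Theorem 2.

For Corollary 2, choose $\ell$ satisfying (3.1) and $2\ell^2\sqrt p\le c_0^2\kappa(P_n)^2$. The second alternative of Theorem 1(ii) holds along every sequence in $\mathcal N_n(\varepsilon)$, which gives the upper bound. The last statement follows because $\gamma\chi/(\gamma+\chi)$ lies between $\min(\gamma,\chi)/2$ and $\min(\gamma,\chi)$. ∎

### S7. Proof of Theorem 3

We follow the uniqueness argument of Hájek (1972), and then use contiguity. Apply Lemma 3 with $\epsilon=\epsilon_n\to0$. By a diagonal argument, $\epsilon_n$ can decrease so slowly that all of the $o(1)$ terms below still vanish.

Let $\Psi_t=\Psi_*+t\bar z\bar v^T/(\|\bar z\|\|\bar v\|)$, for fixed $t$. Its slope block has rank at most $r$, so $P_{\Psi_t}\in\mathcal P_n(2M)$. Under $P_n$, the terms $\vartheta^Ts(U_i)$ are centered, are uniformly $o(1)$, and have total variance $t^2+o(1)$. Expanding the logarithm gives

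$$\log\mathcal L_{\Psi_t}=t\zeta_0-t^2/2+o_p(1),\qquad \zeta_0=\frac{\bar z^T\zeta_*\bar v}{\|\bar z\|\|\bar v\|}\to N(0,1).$$

Put $T_n=\sqrt n\{\check\varphi-\varphi(P_n)\}/\mathcal V_U^{1/2}$. Its target under $P_{\Psi_t}$ is $t+o(1)$. The risk assumption makes $T_n$ tight, so $(T_n,\zeta_0)$ converges to some $(T,\zeta_\infty)$ along a subsequence. By Le Cam's third lemma, $T$ is a randomized estimator of $t$ based on $\zeta_\infty\sim N(t,1)$. Its quadratic risk is at most one for every $t$. The estimator $(T+\zeta_\infty)/2$ then has risk at most $1-E_t(T-\zeta_\infty)^2/4$. Since $\zeta_\infty$ is admissible, $T=\zeta_\infty$ almost surely.

Hence, $T_n-\zeta_0=o_p(1)$ under $P_n$. By Proposition 1, $c^T\tilde\theta$ also satisfies the risk assumption. Therefore, $\sqrt n(\check\varphi-c^T\tilde\theta)=o_p(1)$ under $P_n$.

Now let $P_{n,u}$ be the law in Lemma 3 with the intercepts of $P_n$ and the slope matrix in the theorem. Then, $\delta_\Psi=O(p^{1/4})$, so $P_{n,u}\in\mathcal P_n(2M)$. Let $u$ and $u'$ be independent and uniform on the sphere. By Lemma 3(d), the likelihood ratio of the mixture has second moment at most

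$$E\exp\{d_n^2u^TA'u'+o(1)\}\le\exp\{Cd_n^4/p+o(1)\}=O(1).$$

Here, $A'$ is a bounded matrix, and we used $E\exp(x^Tu)\le\exp\{\|x\|^2/(2p)\}$. The mixture is therefore contiguous to the law of the sample under $P_n$, and the convergence in probability carries over. ∎
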